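# Refresh your teacher and predict at every scale: A sharp sample-complexity law for latent prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that predict their own latent representations learn hierarchical data from far fewer examples than networks that predict tokens. Korchinski, Favero and Wyart quantified this gain on a random grammar of depth $L$ with $v$ symbols and $m$ rules per symbol. Their token-level cost is a heuristic prediction, and it leaves two questions open. Must the targets be the network's own? Must prediction take place at several scales? We answer both with matching upper and lower bounds in a statistical-query model, where a student and a teacher of arbitrary architecture learn from correlations between sibling blocks of text. With $R$ successive teachers and $n$ prediction scales per teacher, the sample complexity is $vm^{\kappa+1}$ up to logarithmic factors, where $\kappa=\lceil \lceil (L-1)/R\rceil/(1-2^{-n})\rceil$. Thus no target fixed before training beats raw tokens, and self-distillation at a single scale is exponentially *worse* than token prediction at all scales. The rate $vm^3$ is optimal in this model, and it requires one teacher and one scale per level. For views that paraphrase a whole sentence, we prove an exponential separation between frozen and refreshed teachers at every depth.

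## 1 Introduction

Self-supervised networks learn by predicting one part of their input from another. The target can be the raw tokens or a representation computed by a teacher network. In BYOL, DINO and data2vec, the teacher is a running copy of the student [5–7]. Practice is divided over how much of this machinery is needed. HuBERT recomputes its targets only a few times [10], and SALT finds a single pretrained, frozen teacher sufficient [9]. Hierarchical JEPAs go the other way and add prediction losses at several scales [8, 11].

Korchinski, Favero and Wyart [1] studied latent prediction on the Random Hierarchy Model (RHM) [2]. Under separation and clustering assumptions, they proved that it recovers the hierarchy from $\widetilde O(vm^3)$ samples. They compared this with $vm^{L+1}$ for token prediction and argued that explicit stacking is largely redundant.

Only one side of this comparison is a theorem. The token-level rate rests on experiments and on the size of one particular correlation [3, 4]. A better architecture, or a richer fixed target, might close the gap without any self-distillation.

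We formalize the correlation learning of [1–4] as a query model and prove three results.

1. **An exact law** (Section 3). We determine the sample complexity, up to logarithmic factors, for every number of teachers and every set of prediction scales. The lower bound holds for all architectures. The upper bound needs no separation or clustering assumption.
2. **Both resources are necessary** (Section 4). Every fixed target costs at least $vm^{L+1}$. A single scale costs $vm^{2L-1}$, however often the teacher is updated.
3. **The gap persists for other views** (Section 5). It holds for crops of full sentences. For paraphrases, it holds at every depth and for all losses whose gradient is affine in the target.

*The gain of latent prediction comes from repeatedly moving what the student has learned into the target, and then predicting at a larger scale.*

**Related work.** The rates $vm^{2L-1}$, $vm^{L+1}$ and $vm^3$ were predicted by counting production rules along tree paths [1, 3, 4]. They are the three extreme cases of our law. Our algorithm follows the level-by-level clustering of [1, 2, 13, 14]. Ren et al. [12] prove a supervised upper bound of $m^{(1+o(1))L}$ for layerwise gradient descent. Earlier lower bounds for hierarchical data concern shallow algorithms [13] or agnostic learning [15].

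Our model adapts statistical and correlational queries [16, 17] and their use against gradient methods [18, 19]. Rounds of adaptivity are a classical resource for statistical queries [20]. Here only the teacher's adaptivity is limited. The bottleneck form of our exponent resembles leap complexity [21]. To our knowledge, there are no earlier lower bounds in terms of the number of teachers or scales.

## 2 Preliminaries

**The Random Hierarchy Model.** Every level uses the alphabet $[v]$, and level $0$ is visible. The rules of level $\ell=1,\dots,L$ form a uniformly random injection
$$G_\ell:[v]\times[m]\to[v]^s,$$
drawn independently across levels. Its image $\mathcal S_\ell$ is the set of grammatical tuples. Tuples with the same parent are *synonyms*.

To expand a level-$\ell$ symbol $p$, replace it by $G_\ell(p,r)$ for a uniform $r$ and expand the children independently. The result is a *level-$\ell$ block* of $s^\ell$ tokens. A sentence is the expansion of a uniform level-$L$ symbol.

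Except in Theorem 4, we fix $s,L\ge2$ and let $v\to\infty$ with $m/v^{s-1}\to f\in(0,1)$. Constants $c,C>0$ depend only on $s,L,f$.

**Views.** An example at *scale* $\ell\in\{1,\dots,L-1\}$ is the expansion of a uniform level-$(\ell+1)$ symbol. It consists of $s$ sibling blocks. The student sees the first $s-1$, denoted $x$, and the teacher sees the last, denoted $x'$. At scale $L-1$, the pair is a full sentence.

**Correlation learners.** A learner has a set of scales $\Lambda\subseteq\{1,\dots,L-1\}$ containing $L-1$, and runs for $R$ phases. At the start of each phase it fixes a *teacher*: a list of vector-valued target maps $Y$ with $\|Y(x')\|_2\le1$. These may depend on everything learned so far.

Within a phase, the learner asks adaptive queries. A query consists of a scale $\ell\in\Lambda$, a map $Y$ from the list, and a matrix-valued function $J$ with $\|J(x)\|_{\rm op}\le1$. A *valid answer* is any vector within Euclidean distance $P^{-1/2}$ of
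$$\mu=\mathbb E\big[J(x)\,\big(Y(x')-\mathbb EY\big)\big].\tag{1}$$
This tolerance is the order of the sampling error on $P$ examples, so we call $P$ the sample size.

The dimensions, the number of target maps and the number of queries are at most polynomial in $v$. Computation is unrestricted.

The learner outputs a decoder $\widehat h$ from level-$(L-1)$ blocks to $[v]$. This is the highest identifiable level [1]. Its *accuracy* is the probability of recovering a uniform level-$(L-1)$ symbol from its expansion, maximized over relabelings.

**Gradient training.** Let the student $F_\theta$ have unit-norm outputs, as in BYOL, and let the targets be centered, as in DINO. The gradient of
$$\tfrac12\,\mathbb E\|F_\theta(x)-(Y(x')-\mathbb EY)\|_2^2$$
is exactly $-\mu$, with $J$ the transposed Jacobian of $F_\theta$. After rescaling by a bound on that Jacobian, every gradient step is a query. A moving-average teacher corresponds to one phase per step. Appendix A.2 extends our lower bound to Gaussian gradient noise, and separately to the unnormalized squared loss with zero-initialized linear heads.

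## 3 The sample complexity of latent prediction

Suppose the student knows the rules up to level $a$, and the teacher knows them up to level $b\le a$. Each unknown level averages a function over $m$ random synonyms. We show that this shrinks the variation of *any* function by a factor of about $\sqrt m$. At scale $\ell>a$, the available signal is therefore at most about
$$\big(v\,m^{(\ell-a)+(\ell-b)+1}\big)^{-1/2}.$$
Intermediate scales keep $\ell-a$ small. New teachers keep $\ell-b$ small.

**Schedules.** A *schedule* is a sequence $0=\ell_0<\ell_1<\dots<\ell_k=L-1$ with $\ell_1,\dots,\ell_k\in\Lambda$, whose steps are divided into at most $R$ consecutive runs. If step $t$ lies in a run that starts from level $b$, its cost is
$$(\ell_t-\ell_{t-1})+(\ell_t-b).$$
Let $\kappa(\Lambda,R)$ be the minimum, over schedules, of the largest cost of a step.

**Theorem 1 (Sample complexity of latent prediction; informal).** *Let*
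$$P^*=v\,m^{\kappa(\Lambda,R)+1}.$$
*If $P$ is below $P^*$ by a polylogarithmic factor, valid answers can force the accuracy of any learner to zero. If $P/P^*\to\infty$, a polynomial-time learner has accuracy tending to one under all valid answers.*

Appendix A gives the formal statement and its proof. Optimizing the scales gives the following law.

**Corollary 2.** *With at most $S$ scales, the optimal $\kappa$ is the least integer satisfying*
$$\max_{n_1+\dots+n_R=S}\ \sum_{r=1}^R\big\lfloor(1-2^{-n_r})\,\kappa\big\rfloor\ \ge\ L-1,$$
*where the $n_r$ are nonnegative integers. In particular, if $S=nR$, then*
$$\kappa=\left\lceil\frac{\lceil (L-1)/R\rceil}{1-2^{-n}}\right\rceil.$$

*Proof.* Let $0=g_0<g_1<\cdots$ be the levels of one run, measured from its start. Its costs are at most $\kappa$ exactly when $\kappa-g_t\ge\lceil(\kappa-g_{t-1})/2\rceil$ for all $t$. The largest gain from at most $n$ steps is therefore
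$$\kappa-\lceil\kappa/2^n\rceil=\lfloor(1-2^{-n})\kappa\rfloor.$$
Gains add across runs, and truncating a schedule at $L-1$ does not increase its cost. The gain has nonincreasing increments in $n$, so an equal allocation is optimal. ∎

| Teachers | Scales | $P^*$ |
|---|---|---|
| any number | one | $vm^{2L-1}$ |
| one | all | $vm^{L+1}$ |
| $R$ | all | $vm^{\lceil (L-1)/R\rceil+2}$ |
| at least $S$ | $S$, optimally placed | $vm^{2\lceil (L-1)/S\rceil+1}$ |
| at least $L-1$ | all | $vm^3$ |

## 4 Analysis of teachers and stacking

**Fixed latents are no better than tokens.** The case $R=1$ covers every target chosen independently of the grammar, including random networks and hand-designed features. Such a target may be an arbitrary nonlinear function of the whole target block. Up to logarithmic factors, none improves on $vm^{L+1}$, which our algorithm attains by predicting a single token.

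**Teachers divide the exponent.** Training on tokens, freezing the result and distilling once, as in SALT, corresponds to $R=2$. With all scales available, this roughly halves the exponent. The first refresh thus gives the largest gain, but any bounded number of refreshes leaves a cost exponential in $L$.

**Several scales are necessary.** With one scale, the cost is $vm^{2L-1}$ even if the teacher changes at every step. Below this threshold the learner detects nothing, so a refresh has nothing to transfer.

A schedule has cost $2$ only if every step has length one and forms its own run. Hence the rate $vm^3$ requires all $L-1$ scales and at least $L-1$ teachers. The idealization of data2vec in [1] has both, since its target contains every learned ancestor of the masked position. In our model, stacking is redundant only when the objective already contains all scales.

## 5 Beyond the basic views

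**Crops of full sentences.** Suppose that a query names a level-$(\ell+1)$ node of a full sentence, and that the views are the blocks below this node. The symbol at the node is now only approximately uniform, and its frequencies leak some information about higher rules. The exponent keeps its order of growth.

**Theorem 3 (Crops).** *For crops, the upper bound of Theorem 1 holds unchanged. The lower bound holds for*
$$P\le \frac{m^k}{v\log^{L}v},\qquad k=\left\lfloor\frac{L-2}{2\min(R,|\Lambda|)}\right\rfloor.$$

**Paraphrases.** Now take $m=v^{s-1}$, so that sentences are uniform strings, as in [22]. A pair at scale $\ell\in\{1,\dots,L\}$ consists of two independent expansions $x,x'$ of the same uniform string of $s^{L-\ell}$ level-$\ell$ symbols. Both networks see whole sentences.

All scales are available, and each teacher has one target map per scale. A query returns
$$\mathbb E[g(x)+J(x)Y(x')]$$
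to within $P^{-1/2}$, where $g$ is arbitrary and $J,Y$ are bounded as before. This covers the gradients of the squared, cosine and cross-entropy losses for any student, with or without centering. The dimensions and the number of queries are unlimited. The goal is to decode the root up to relabeling.

**Theorem 4 (Paraphrases, at every depth).** *For all $v,s\ge2$ and $L\ge1$, every learner with $R$ teachers admits valid answers under which its expected accuracy is at most*
$$\frac1v+\frac1{\sqrt m}+\frac{2RP}{m^{\lceil L/R\rceil}}.$$
*With $R=L$ teachers and $P>4v^2m^4$, one query per teacher recovers the whole grammar exactly, up to relabeling.*

For a fixed vocabulary with $v\ge4$, accuracy $0.9$ thus requires $P=\Omega(m^L)$ with a frozen teacher, while $P=O(1)$ suffices with a refreshed one. Appendix B proves both theorems.

## 6 Conclusion

For correlation learners on the RHM, the exponent of the sample complexity is of order $L/\min(R,S)$ with $R$ teachers and $S$ well-placed scales. Neither resource can replace the other, and no choice of architecture can replace either.

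**Practical implications.** With all scales available, each teacher adds about $\log_m(P/v)-2$ levels. If the excess loss decays geometrically in the number of learned levels, as proposed in [3], then $R$ teachers should multiply the exponent of the data scaling law by $R$. This last inference is heuristic. It could be tested by replacing a moving average with a controlled number of hard refreshes.

**Limitations.** Our lower bounds concern queries answered to sampling accuracy. They are not information-theoretic, and algorithms that inspect individual examples may do better. The exact law is asymptotic in $v$ at fixed depth, and its upper bound gives vanishing error rather than exact recovery.

The choice of views also matters. A student that sees all but one token of a tuple can typically name a token $z(x)$ that cannot complete it. Let $Y$ be the one-hot missing token, with law $\pi$. Then $J(x)=g(x)e_{z(x)}^\top/\pi(z(x))$ gives $\mu=-\mathbb Eg(x)$, so correlations expose arbitrary statistics of the context. Our lower bounds do not cover such masks, nor teachers that see the whole unmasked input. Lower bounds there appear to require assumptions on the architecture.

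## A Proof of the sample-complexity law

### A.1 Formal statement and tools

**Theorem 5 (Sample complexity of latent prediction).** *Let $\kappa=\kappa(\Lambda,R)$ and $P^*=vm^{\kappa+1}$. Probabilities are over the grammar and the learner's randomness.*

*(a) If $P\le P^*/\log^{4L}v$, every learner admits valid answers under which its accuracy is at most $1/v+C\log v/\sqrt m$ with probability $1-o(1)$.*

*(b) If $P/P^*\to\infty$, there is a polynomial-time learner with $L-1$ queries that, with probability $1-o(1)$, has accuracy $1-o(1)$ under all valid answers. The same holds when each query is estimated from $P$ fresh examples.*

We use two standard tools. The norm $\|\cdot\|$ is the operator norm, with vectors viewed as columns.

**Random injections.** Let $\gamma$ be a uniform injection of $\{1,\dots,n\}$ into a finite set, and let $F(\gamma)$ be a matrix with at most $d$ rows and columns. Suppose $F$ changes in norm by at most $c_i$ when $\gamma(i)$ is exchanged with a later value or replaced by an unused one. Then
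$$\mathbb P\big[\|F-\mathbb EF\|>t\big]\le 2d\exp\Big(-\frac{t^2}{8\sum_i c_i^2}\Big).\tag{2}$$
Indeed, the martingale that reveals $\gamma(1),\gamma(2),\dots$ has increments bounded by $c_i$ [23]. The matrix Azuma inequality [24, Theorem 7.1], applied to its self-adjoint dilation, gives (2). The same bound holds for several independent injections revealed in turn.

**Sampling without replacement.** A sum of $n$ draws without replacement from a population of size $M$ and variance $\sigma^2$ has variance $n\sigma^2(M-n)/(M-1)$. The expectation of any convex function of this sum is at most its value for draws with replacement [25, Theorem 4]. In particular, Hoeffding's tail bound applies, and with probability $1-o(1)$,
$$\text{each symbol occurs }(1+o(1))m\text{ times in each position of each }\mathcal S_\ell.\tag{3}$$

### A.2 The lower bound

Write $\operatorname{osc}(g)=\max_{y,y'}\|g(y)-g(y')\|$ and $\rho=13s^{2L}\log v/\sqrt m$. All matrices below have at most $d$ rows and columns.

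**Lemma 6 (An unknown level contracts every function).** *Fix $n\le s^L$, a matrix-valued function $g$ on $[v]^{sn}$, and a set $\mathcal S$ of $vm$ tuples. For a uniform bijection $G:[v]\times[m]\to\mathcal S$, define*
$$(Gg)(p_1,\dots,p_n)=m^{-n}\sum_{r\in[m]^n}g\big(G(p_1,r_1),\dots,G(p_n,r_n)\big).$$
*Then $\operatorname{osc}(Gg)\le\rho\operatorname{osc}(g)$ with probability at least $1-2dv^ne^{-\log^2v}$.*

*Proof.* Normalize $\operatorname{osc}(g)=1$ and fix $p$. The value $Gg(p)$ depends on at most $nm$ values of $G$. Each occurs in at most a fraction $n/m$ of the terms, so (2) applies with $c_i=2n/m$. By a union bound, with the stated probability,
$$\|Gg(p)-\mathbb E\,Gg(p)\|\le\sqrt{32n^3/m}\,\log v\qquad\text{for all }p.$$
If $r_1,\dots,r_n$ are distinct, the corresponding term evaluates $g$ on $n$ uniform distinct elements of $\mathcal S$. Its expectation does not depend on $p$. The remaining terms form a fraction at most $n^2/m$, so $\operatorname{osc}(\mathbb E\,Gg)\le n^2/m$. The triangle inequality concludes. ∎

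**Lemma 7 (An unknown support decorrelates the views).** *Fix functions $J$ on $[v]^{s-1}$ and $Y$ on $[v]$. Let $\mathcal S$ be a uniform set of $vm$ tuples, and let $\langle\cdot\rangle$ denote the average over $\nu\in\mathcal S$. With probability at least $1-4de^{-\log^2v}$,*
$$\big\|\big\langle J(\nu_{<s})\,(Y(\nu_s)-\langle Y\rangle)\big\rangle\big\|\le\frac{12\log v}{\sqrt{vm}}\operatorname{osc}(J)\operatorname{osc}(Y).$$

*Proof.* The left side is unchanged by adding constants to $J$ or $Y$. Normalize both functions to have oscillation one and mean zero under the uniform measure. Then $JY$ and $Y$ have norm at most one and mean zero on $[v]^s$.

By (2) with $c_i=2/(vm)$, both $\|\langle JY\rangle\|$ and $\|\langle Y\rangle\|$ are at most $\sqrt{32/(vm)}\log v$ with the stated probability. The quantity to bound is $\|\langle JY\rangle-\langle J\rangle\langle Y\rangle\|$, and $\|\langle J\rangle\|\le1$. ∎

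**Proof of Theorem 5(a).** *Reachable levels.* Define deterministic levels $0=b_0\le b_1\le\dots\le b_R$ as follows. In phase $r$, start from $a=b_{r-1}$. Repeatedly replace $a$ by the next scale $\ell\in\Lambda$ above it, as long as
$$(\ell-a)+(\ell-b_{r-1})\le\kappa-1.$$
Let $b_r$ be the final value of $a$. We have $b_R\le L-2$, since otherwise these steps would form a schedule of cost below $\kappa$. Moreover,
$$(\ell-b_r)+(\ell-b_{r-1})\ge\kappa\qquad\text{for all }\ell\in\Lambda\text{ with }\ell>b_r.\tag{4}$$

*The answers.* In phase $r$, answer exactly at scales $\ell\le b_r$, and answer zero at higher scales. We run the learner on these answers and show that they are all valid with probability $1-o(1)$. On the remaining event, exact answers can be used instead.

Let $\mathcal F_a$ be generated by the learner's randomness, $G_1,\dots,G_a$ and $\mathcal S_{a+1}$. The law of an example at scale $\ell\le a$ is $\mathcal F_a$-measurable. By induction, all queries and answers of phase $r$ are $\mathcal F_{b_r}$-measurable, and its teacher is $\mathcal F_{b_{r-1}}$-measurable.

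*Validity.* Consider a query of phase $r$ at scale $\ell>b_r$. For an arbitrary string $y$ of level-$i$ symbols, let $J_i(y)$ be the mean of $J$ over the expansions of $y$. Define $Y_i$ likewise. Then $J_{i+1}=G_{i+1}J_i$.

For $i\ge b_r$, the function $J_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the map $G_{i+1}$ is a uniform bijection onto $\mathcal S_{i+1}$, so Lemma 6 applies. It also applies to every map on the teacher's list for $i\ge b_{r-1}$. Hence
$$\operatorname{osc}(J_\ell)\le2\rho^{\ell-b_r},\qquad\operatorname{osc}(Y_\ell)\le2\rho^{\ell-b_{r-1}}.$$
The two views are independent given their level-$\ell$ symbols, which form a uniform element of $\mathcal S_{\ell+1}$. Thus $\mu$ is the covariance in Lemma 7 for $J_\ell,Y_\ell$. Since $b_r+1\le\ell$, these functions are independent of $\mathcal S_{\ell+1}$.

The one-step schedule shows that $\kappa\le2L-2$. Using (4) and $\rho<1$, we obtain
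$$\|\mu\|\le\frac{48\rho^\kappa\log v}{\sqrt{vm}}\le\tau:=\frac{C\log^{2L-1}v}{\sqrt{P^*}}=o(P^{-1/2}).$$
There are polynomially many applications of the two lemmas, so the total failure probability is $o(1)$.

*Accuracy.* The output is $\mathcal F_{L-2}$-measurable. Let $p_u\in\mathbb R^v$ be its law when the true symbol is $u$. Apply Lemma 6 to the mean of $e_{\widehat h}$ given the level-$(L-2)$ symbols. With probability $1-o(1)$, this gives $\|p_u-p_1\|_2\le2\rho$ for all $u$. For every permutation $\gamma$, therefore,
$$\frac1v\sum_up_u(\gamma(u))\le\frac1v+2\rho.\qquad∎$$

**Squared loss.** Consider the loss $\sum_{\ell\in\Lambda}\mathbb E\|W_\ell F_\theta(x)-(Y-\mathbb EY)\|_2^2$, with any encoder satisfying $\|F_\theta\|_2\le1$ and heads $W_\ell$ initialized at zero. While $W_\ell=0$, scale $\ell$ contributes no gradient to $\theta$, and the gradient in $W_\ell$ is proportional to a query. The zero answers thus keep all unreached heads at zero under gradient descent. Exact gradients at reached scales are $\mathcal F_{b_r}$-measurable, so the proof applies unchanged.

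**Gaussian noise.** Suppose instead that query $t$ returns $\mu+\mathcal N(0,I/n_t)$, where $\sum_tn_t\le P$. The proof applies to the process that omits $\mu$ at unreached scales, with the noise counted among the learner's randomness.

Now restore each omitted $\mu$ whose norm is at most $\tau$. The two processes have relative entropy at most $P\tau^2/2=o(1)$. By Pinsker's inequality, with probability $1-o(1)$ the second process also has vanishing accuracy and never meets a larger $\mu$ at an unreached scale. Until it meets one, it coincides with the true process. Hence (a) also holds under Gaussian noise.

### A.3 Separation of context vectors

We next show that simple statistics attain the signal size above. For one level of rules $G$ with image $\mathcal S$, define
$$A(p,u)=\tfrac1m\#\{r:G(p,r)_1=u\},\qquad B(p,z)=\tfrac1m\#\{r:G(p,r)_s=z\},$$
$$H(u,z)=\tfrac1m\#\{\nu\in\mathcal S:\nu_1=u,\ \nu_s=z\}.$$
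For $w\in\mathbb R^v$, let $\bar w$ be the average of $w(\nu_1)$ over $\mathcal S$. Set
$$A^\circ w=Aw-\bar w\mathbf 1,\qquad H^\circ w=H^\top w-\bar w\,H^\top\mathbf 1.$$
Thus $H^\circ w=v\operatorname{Cov}(w(\nu_1),e_{\nu_s})$ for $\nu$ uniform on $\mathcal S$.

Call the first coordinates of $G$ *regular* if each symbol begins at most $\frac{1+f}2v^{s-1}$ rules. By (3), all levels are regular with probability $1-o(1)$.

**Lemma 8 (One level).** *Fix $w$ with zero sum and $\|w\|_2=1$. Let $y$ be one of $A^\circ w$, $H^\circ w$ and $B^\top w$. In the last case, condition on any regular choice of all first coordinates. Then $y$ has zero sum, and*
$$\mathbb E\|y\|_2^2\le C/m,\qquad\mathbb P\big[\|y\|_1<c\sqrt{v/m}\big]\le Ce^{-cv}.$$

*Proof.* The zero sum follows from the definitions. Let $y'$ be the uncentered vector $Aw$, $H^\top w$ or $B^\top w$, and let $X=my'(z)$ for a fixed coordinate $z$.

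*Moments.* In each case, $X$ is built from samples without replacement.

- For $A$, it is a sum of $m$ draws from the population $(w(\nu_1))_{\nu\in[v]^s}$.
- For $H$, it is a sum of $vm$ draws from $(w(\nu_1)\mathbf 1\{\nu_s=z\})_{\nu\in[v]^s}$.
- For $B$, group the rules by their first coordinate. In each group, list the weight $w(p)$ of every rule $(p,r)$, and pad with zeros to size $v^{s-1}$. These entries are matched uniformly to the tuples with that first coordinate, independently across groups. So $X$ is the sum of $v^{s-2}$ draws from each group.

In all cases $\mathbb EX=0$. The second moments of the individual draws sum to $m/v$, and their fourth moments sum to at most $m/v$. The finite-population factors are bounded below because $f<1$. In the third case, regularity and Cauchy–Schwarz show that each population's variance is at least $(1-f)/2$ times its mean square.

The variance formula and the comparison with independent draws now give
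$$c\,\frac mv\le\mathbb EX^2\le\frac mv,\qquad\mathbb EX^4\le16\frac mv+3\Big(\frac mv\Big)^2\le C\Big(\frac mv\Big)^2,$$
where we used $m/v\ge f/2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c_1\sqrt{m/v}.$$
Hence $\mathbb E\|y'\|_1\ge c_1\sqrt{v/m}$ and $\mathbb E\|y'\|_2^2\le1/m$.

*Concentration.* In the first two cases, view $G$ as a uniform assignment of all tuples to rule slots and dummy slots. Give tuple $\nu$ the weight $w(\nu_1)$. In the third case, use the matchings and weights above.

An item of weight $w_i$ contributes $w_i/m$ to at most one coordinate of $y'$. Reveal the items of each matching in decreasing order of $|w_i|$. An exchange with a later item changes $y'$ by at most $c_i=4|w_i|/m$ in $\ell_1$, and $\sum_ic_i^2\le C/m$.

Apply (2) to $\|y'\|_1$ and to the mean-zero variable $\mathbf 1^\top y'$. Except with probability $Ce^{-cv}$,
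$$\|y'\|_1\ge\tfrac{c_1}2\sqrt{v/m},\qquad|\mathbf 1^\top y'|\le\tfrac{c_1}4\sqrt{v/m}.$$

*Centering.* In the third case $y=y'$. In the first two, $v\bar w=\mathbf 1^\top y'$ and $y'-y=\bar w\xi$, where $\xi$ is $\mathbf 1$ or $H^\top\mathbf 1$. Both satisfy $\|\xi\|_1=v$ and $\|\xi\|_\infty\le C$. Therefore $\|y'-y\|_1=|\mathbf 1^\top y'|$ and $\|y'-y\|_2\le C\|y'\|_2$, which gives both claims. ∎

Fix $b\le a<\ell$ and consider an example at scale $\ell$. Let $U$ be the first level-$(a+1)$ symbol of $x$, and let $Z$ be the last level-$b$ symbol of $x'$. Define
$$K(u,z)=\operatorname{Cov}(\mathbf 1\{U=u\},\mathbf 1\{Z=z\}),\qquad q=(\ell-a)+(\ell-b),\qquad\Delta=(vm^q)^{-1/2}.$$

**Lemma 9 (Separation).** *There is a constant $c_0>0$ such that, with probability $1-o(1)$, the rows of $K$ are at $\ell_1$ distance at least $c_0\Delta$ from each other and from zero. Moreover, $\|K\|_F/\Delta$ is bounded in probability.*

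*Proof.* The matrices $A_i$ preserve constants, and $H^\circ$ annihilates them. Following the tree path from $U$ to $Z$ therefore gives
$$K^\top w=\frac1v\,B_{b+1}^\top\cdots B_\ell^\top\;H^\circ_{\ell+1}\;A^\circ_\ell\cdots A^\circ_{a+2}\,w.$$
There are $q$ factors, and the product of the $A^\circ_i$ is empty if $\ell=a+1$.

Reveal the first coordinates of levels $a+2,\dots,\ell$ in turn, and then $G_{\ell+1}$. Next reveal the first coordinates of the lower levels. Finally reveal the remaining coordinates of levels $\ell,\dots,b+1$ in turn. Each factor then acts on a vector that is already determined. Lemma 8 applies to each one, provided the first coordinates are regular.

Since $\|y\|_2\ge\|y\|_1/\sqrt v$, the first $q-1$ factors each retain a fraction $c/\sqrt m$ of the Euclidean norm. The last factor then gives $\|K^\top w\|_1\ge c^q\Delta\|w\|_2$. The probability that the levels are regular and this fails is at most $Cqe^{-cv}$.

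Take a union bound over $w=e_u-e_{u'}$ and $w=e_u-\mathbf 1/v$. Since $K^\top\mathbf 1=0$, this proves separation. The second-moment bounds, applied to the latter vectors, give
$$\mathbb E\big[\|K\|_F^2\,\mathbf 1\{\text{regular}\}\big]\le v\cdot v^{-2}(C/m)^q=C^q\Delta^2.\qquad∎$$

### A.4 The upper bound

**Algorithm.** Let $\widehat h_0$ be the identity on tokens, and follow an optimal schedule, with one phase per run. For a run starting from level $b$, use the teacher $Y=e_{\widehat Z}$. Here $\widehat Z$ is $\widehat h_b$ applied to the last level-$b$ block of $x'$.

For the step from $\ell_{t-1}$ to $\ell=\ell_t$, do the following for $a=\ell_{t-1},\dots,\ell-1$, with $\delta=c_0\Delta$.

1. Let $\widehat T\in[v]^s$ be obtained by applying $\widehat h_a$ to the first $s$ level-$a$ blocks of $x$. Query $J(x)y=e_{\widehat T}\otimes y$ at scale $\ell$. The answer is a $v^s\times v$ matrix $\widehat\Gamma$.
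2. Discard the rows of $m\widehat\Gamma$ with $\ell_1$ norm below $\delta/2$.
3. Among the $\ell_1$ balls of radius $\delta/5$ centered at a remaining row, choose one containing the most remaining rows. Remove these rows as a cluster. Repeat up to $v$ times.
4. Define $\widehat h_{a+1}$ by decoding the $s$ sub-blocks with $\widehat h_a$ and returning the cluster of the resulting tuple. Unclustered tuples get an arbitrary label.

The algorithm makes $L-1$ queries, each with $q\le\kappa$.

**Proof of Theorem 5(b).** Let $\varepsilon_a$ be the error of $\widehat h_a$ on a uniform symbol, after the best relabeling. We show by induction that $\varepsilon_a=o(1)$, starting from $\varepsilon_0=0$. All asymptotic bounds below hold in probability, uniformly over valid answers.

*The ideal matrix.* Let $T$ be the true tuple of children of $U$, and let $\Gamma(\nu,z)=\operatorname{Cov}(\mathbf 1\{T=\nu\},\mathbf 1\{Z=z\})$. Given $U$, the tuple $T$ is a uniform synonym independent of $Z$. So row $\nu$ of $m\Gamma$ is the row of $K$ indexed by the parent of $\nu$, or zero if $\nu$ is ungrammatical. In particular, $\|\Gamma\|_F=\|K\|_F/\sqrt m$.

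*The errors.* Put $\alpha_\nu=\mathbb P[\widehat T\ne\nu\mid T=\nu]$ for grammatical $\nu$, and $\beta_z=\mathbb P[\widehat Z\ne z\mid Z=z]$. Then $\sum_\nu\alpha_\nu\le sv^s\varepsilon_a$ and $\sum_z\beta_z=v\varepsilon_b$.

The variables $\widehat T,\widehat Z$ arise from $T,Z$ through independent channels, so their covariance is the image of $\Gamma$ under these channels. In entrywise $\ell_1$ norm, it differs from $\Gamma$ by at most
$$2\sum_{\nu,z}|\Gamma(\nu,z)|(\alpha_\nu+\beta_z)\le Cv\|K\|_F\sqrt{\varepsilon_a+\varepsilon_b}=o(v\Delta),$$
by Cauchy–Schwarz and Lemma 9. The tolerance contributes at most
$$\sqrt{v^{s+1}/P}\le Cv\Delta\sqrt{vm^{q+1}/P}=o(v\Delta).$$
An empirical covariance on $P$ fresh examples has root-mean-square Frobenius error $O(P^{-1/2})$, so it satisfies the same estimate.

Call a row of $m\widehat\Gamma$ *good* if it is within $\delta/10$ of the corresponding row of $m\Gamma$, and *bad* otherwise. Since $\|m\widehat\Gamma-m\Gamma\|_1=o(vm\Delta)$, at most $\eta^2vm$ rows are bad, for some $\eta=o(1)$.

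*The clusters.* By Lemma 9, step 2 discards all good ungrammatical rows and keeps all good grammatical ones. Good synonyms are within $\delta/5$ of each other. Good rows with different parents are at least $4\delta/5$ apart. Hence each cluster takes good rows from at most one synonym class.

At least $(1-\eta)v$ classes have at least $(1-\eta)m$ good rows. While the good rows of one such class remain untouched, the next cluster has size at least $(1-\eta)m$. Thus at least $(1-\eta)v$ clusters have this size.

At most $\eta v$ clusters contain more than $\eta m$ bad rows. So at least $(1-2\eta)v$ clusters each contain at least $(1-2\eta)m$ members of one class. These classes are distinct when $\eta<1/4$.

After relabeling, at most a fraction $4\eta$ of the grammatical tuples is misclassified. Therefore
$$\varepsilon_{a+1}\le4\eta+\frac1{vm}\sum_\nu\alpha_\nu\le4\eta+C\varepsilon_a=o(1).\qquad∎$$

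## B Proofs for crops and paraphrases

In this appendix, $\mathcal G_b$ is generated by the learner's randomness and $G_1,\dots,G_b$.

**Proof of Theorem 3.** *Upper bound.* Let $\pi$ be the law of the symbol at the named node, and put $\omega=v\pi$. It is independent of $G_1,\dots,G_{\ell+1}$. By (3) and induction from the root, $\|\omega-\mathbf 1\|_\infty=o(1)$ with probability $1-o(1)$.

The only change is that $H$, and the average $\bar w$ used to center it, now weight rule $(p,r)$ by $\omega_p$. In Lemma 8, this adds $\sum_{p,r}(\omega_p-1)\zeta_{p,r}$ to $X$. The draws $\zeta_{p,r}$ have mean zero, variance $v^{-2}$ and pairwise covariance $-v^{-2}/(v^s-1)$. The added term therefore has second moment $o(m/v)$.

Thus the bounds on $\mathbb E|X|$ and $\mathbb EX^2$ persist up to constants. The bounded differences at most double, and the centering argument is unchanged. The rest of the proof applies as written.

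*Lower bound.* The case $k=0$ is trivial, so let $k\ge1$. The hypothesis gives $\sqrt v\rho^k=o(P^{-1/2})$. Suppose the transcript is $\mathcal G_b$-measurable at the start of a phase.

At scales $\ell\ge b+k$, answer zero. This is valid because Lemma 6 gives $\|\mu\|\le\operatorname{osc}(Y_\ell)\le2\rho^k$.

At scales $\ell<b+k$, the exact answer depends on the grammar only through $G_1,\dots,G_{\ell+1}$ and $\pi$. It is $3$-Lipschitz in $\pi$ for the $\ell_1$ norm. Let $\pi'$ be the law of the named node when its ancestor $k$ levels higher is uniform. If there is no such ancestor, let $\pi'=\pi$. Applying Lemma 6 repeatedly to the node's one-hot encoding gives $\|\pi-\pi'\|_1\le2\sqrt v\rho^k$. Answering with $\pi'$ in place of $\pi$ is thus valid, and uses only the rules up to level $\ell+1+k$.

Let $\ell^*$ be the largest scale in $\Lambda$ below $b+k$, if there is one. The phase replaces $b$ by $\max(b,\ell^*+1+k)\le b+2k$. An increase requires a new value of $\ell^*$, so there are at most $\min(R,|\Lambda|)$ increases. The output is therefore $\mathcal G_{L-2}$-measurable. The union bound and accuracy bound of Appendix A.2 conclude. ∎

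**Proof of Theorem 4.** *Contraction.* Here the string of level-$i$ symbols $h^{(i)}$ is uniform for every grammar. For a vector-valued function $Y$ of the sentence, put
$$V_i(Y)=\mathbb E\big\|\mathbb E[Y\mid h^{(i)}]-\mathbb EY\big\|_2^2,$$
where the expectations are over sentences. We claim that every $\mathcal G_i$-measurable $Y$ satisfies
$$\mathbb E[V_{i+1}(Y)\mid\mathcal G_i]\le V_i(Y)/m.\tag{5}$$

On $L^2([v]^s)$, let $\Pi$ be the orthogonal projection onto functions of the parent under $G_{i+1}$. Let $Q$ be the projection onto constants. The operator $\mathbb E[\Pi-Q]$ commutes with all permutations of the tuples, annihilates constants and has trace $v-1$. Hence
$$\mathbb E[\Pi-Q]=\frac{v-1}{vm-1}(I-Q)\preceq\frac1m(I-Q).$$
For a string of $n$ tuples, telescoping and $\Pi\preceq I$ give
$$\Pi^{\otimes n}-Q^{\otimes n}\preceq\sum_{j=1}^nQ^{\otimes(j-1)}\otimes(\Pi-Q)\otimes I^{\otimes(n-j)}.$$
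The expectation of the right side is at most $(I-Q^{\otimes n})/m$. Evaluating these quadratic forms on each coordinate of $\mathbb E[Y\mid h^{(i)}]$ proves (5).

*Lower bound.* Let $k=\lceil L/R\rceil$ and $b_r=r(k-1)$, so that $b_R<L$. In phase $r$, answer exactly at scales $\ell\le b_r$. At higher scales, answer $\mathbb Eg+\mathbb EJ\,\mathbb EY$. This uses no knowledge of the grammar, because each view is uniform. The teacher of phase $r$ is then $\mathcal G_{b_{r-1}}$-measurable.

At a scale $\ell>b_r$, the error is at most $\sqrt{V_\ell(Y)}$, simultaneously for all $g$ and $J$. By (5), $\mathbb EV_\ell(Y)\le m^{-(\ell-b_{r-1})}$. Markov's inequality shows that some answer is invalid with probability at most
$$RP\sum_{j\ge k}m^{-j}\le2RPm^{-k}.$$
On that event, use exact answers instead and bound the accuracy by one.

The output under the proposed answers is $\mathcal G_{L-1}$-measurable. Let $p_u$ be its law given root $u$, and let $\bar p$ be the average of these laws. Its accuracy is at most
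$$\frac1v+\frac1v\sum_u\|p_u-\bar p\|_2\le\frac1v+\sqrt{V_L(e_{\widehat h})}.$$
By (5), the expectation of the right side is at most $1/v+m^{-1/2}$.

*Upper bound.* Suppose level $\ell-1$ has been decoded up to relabeling, and let $T$ be its first tuple. In phase $\ell$, take $Y=e_{T(x')}$ and query the joint law of $(T(x),T(x'))$ at scale $\ell$. Its entry at $(\nu,\nu')$ is $1/(vm^2)$ if the tuples have the same parent, and zero otherwise. Since $P^{-1/2}<1/(2vm^2)$, thresholding recovers the synonym classes exactly. Induction on $\ell$ recovers the grammar. ∎
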